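\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{A Short Proof of No-Regret and No-Violation\\ in Contextual Games under Unknown Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a player in a repeated contextual game who must learn both her reward and her constraints from noisy observations. Maddux and Kamgarpour bounded the regret and the cumulative constraint violations of their algorithm c.z.AdaNormalGP in this setting. Their proof imports the regret theorem for AdaNormalHedge, a kernel confidence bound and a bound on sums of posterior variances. We give a short proof, for the same algorithm, that assumes none of the three. The key inequality behind AdaNormalHedge follows in one line from $\cosh x\le e^{x^2/2}$ and convexity. Both kernel estimates come from one Gram--Schmidt orthogonalization and a scalar Gaussian integral. The resulting bounds have explicit constants and slightly smaller logarithmic factors. We also state a condition on the regularization parameter which the original theorem leaves implicit, and show that it cannot be omitted.
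\end{abstract}

\section{Introduction}

Drivers choosing routes and buildings buying electricity meet the same competitors day after day, under conditions that change and can be observed in advance. \emph{Repeated contextual games} \citep{sessa20} model such interactions. A player is judged by her regret against the best map from contexts to actions. If she does not know which actions are feasible, she is also judged by the total amount by which she violates her constraints.

\citet{mk23} showed that their algorithm c.z.AdaNormalGP controls both quantities. It estimates the unknown functions optimistically by Gaussian process (GP) regression, and treats an action that looks infeasible as a sleeping expert. Most of the work in their proof is done by three quoted results: Theorem~3 of \citet{luo15}, Theorem~2 of \citet{cg17} and Lemma~5.4 of \citet{srinivas10}. In this paper we prove their main theorem, including everything it needs from these results, in about two pages.

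\medskip
\noindent\textbf{Related work.}
The weights of c.z.AdaNormalGP are those of AdaNormalHedge, whose analysis rests on a one-step potential inequality \citep[Lemma~5]{luo15}. That inequality builds on \citet[Lemma~2]{luo14}, which is proved by distinguishing cases and comparing power series coefficient by coefficient. Later applications quote it \citep{zhang19}. We keep the potential method of Luo and Schapire and their reduction to unit steps, and we replace this calculation. Closest in spirit to our replacement is \citet{mo14}, who bound a two-point average of a related potential by a Gaussian average and then maximize the result by a separate calculus lemma. Short potential arguments are known for Squint \citep{koolen15,luo26}, but they concern different weights and hence a different algorithm.

The kernel estimates we need are known, and we claim only a compact derivation. The bound on the sum of posterior standard deviations is due to \citet{srinivas10}. The confidence radius is that of \citet{flynn25}, and its probabilistic ingredient is the method of mixtures \citep{pena04,ay11}. \citet[Lemma~C.2]{maran26} verify a closely related supermartingale round by round, using rank-one updates of an inverse operator. Giving the noise its own Hilbert space coordinates is a familiar way to interpret the posterior variance \citep[see][]{kanagawa18}, and the sum of normalized squared residuals in our proof appears in an identity of \citet{zk13}.

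The splitting of the regret into an expert term, a sampling term and an estimation term is taken from \citet{sessa20} and \citet{mk23}. The argument for the violations is that of \citet{xu23} and \citet{mk23}. Sleeping experts go back to \citet{blum95} and \citet{freund97}.

\medskip
\noindent\textbf{Contributions.}
Our proof consists of two lemmas and a short argument that combines them.
\begin{itemize}
\item The main simplification is the proof of the potential inequality (Lemma~\ref{lem:pot}), which needs no derivatives or case analysis. Its error term telescopes, and one sum over all context--action pairs handles contexts and constraints together.
\item One orthogonal family gives both kernel estimates (Lemma~\ref{lem:gp}), through its Gram determinant and Bessel's inequality. No operator is inverted, and the error is not split into bias and noise.
\end{itemize}
The only probabilistic results we quote are the inequalities of Ville and Hoeffding--Azuma.

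\section{Problem Setup}

We use the model of \citet{mk23} and fix one player $i$, whose index we mostly omit. She has a set $\A$ of $K$ actions, and the set $\Z$ of contexts is finite. In round $t=1,\dots,T$ she sees a context $z^t$ and draws an action $a^t$, while the other players choose $a_{-i}^t$. Contexts and opponents may depend on the past in any way. Moves are simultaneous, so $a^t$ and $a_{-i}^t$ are independent given the past and $z^t$.

Her reward $r(a,a_{-i},z)\in[0,1]$ and her constraint functions $g_m(a,z)\in\mathbb{R}$, $m\in[M]$, are unknown. A policy $\pi:\Z\to\A$ is \emph{feasible} if $g_m(\pi(z^t),z^t)\le0$ for all $m\in[M]$ and $t\le T$. With $[x]_+=\max\{0,x\}$, the regret and the cumulative violations are
\[
R^T=\max_{\pi\text{ feasible}}\sum_{t=1}^T\Big(r(\pi(z^t),a_{-i}^t,z^t)-r(a^t,a_{-i}^t,z^t)\Big),
\qquad
\mathcal{V}_m^T=\sum_{t=1}^T[g_m(a^t,z^t)]_+ .
\]

\begin{ass}[Feasibility]\label{ass:feas}
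There is a feasible policy.
\end{ass}

\subsection{Feedback model and regularity assumption}

To treat all unknown functions alike, put $f_0=r$ and $x_0^t=(a^t,a_{-i}^t,z^t)$. For $m\in[M]$, put $f_m=g_m$ and $x_m^t=(a^t,z^t)$.

\begin{ass}[Feedback]\label{ass:feed}
After round $t$ the player sees $a_{-i}^t$ and $y_m^t=f_m(x_m^t)+\epsilon_m^t$ for $m=0,\dots,M$. Given the past and $(z^t,a^t,a_{-i}^t)$, the conditional mean of $\exp(\eta\epsilon_m^t)$ is at most $\exp(\eta^2\sigma_m^2/2)$ for every $\eta\in\mathbb{R}$.
\end{ass}

\begin{ass}[Regularity]\label{ass:reg}
Each $f_m$ has norm at most $B_m$ in the reproducing kernel Hilbert space $\mathcal{H}_{k_m}$ of a positive semi-definite kernel $k_m$ with $k_m(x,x)\le1$.
\end{ass}

Each function is estimated by GP regression with a regularization parameter $\lambda_m>0$. Omitting the index $m$, the posterior mean and standard deviation are given by
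\begin{equation}\label{eq:post}
\mu^t(x)=\mathbf{k}^t(x)^\top(\mathbf{K}^t+\lambda\mathbf{I})^{-1}\mathbf{y}^t,
\qquad
s^t(x)^2=k(x,x)-\mathbf{k}^t(x)^\top(\mathbf{K}^t+\lambda\mathbf{I})^{-1}\mathbf{k}^t(x).
\end{equation}
Here $\mathbf{k}^t(x)=[k(x^\tau,x)]_{\tau\le t}$, $\mathbf{K}^t=[k(x^\tau,x^{\tau'})]_{\tau,\tau'\le t}$ and $\mathbf{y}^t=[y^\tau]_{\tau\le t}$. Initially $\mu^0=0$ and $s^0(x)^2=k(x,x)$. The \emph{maximum information gain} $\gamma^t$ is the supremum of $\frac12\log\det(\mathbf{I}+\lambda^{-1}\mathbf{K}^t)$ over all sequences of $t$ inputs, and $\gamma^0=0$.

\section{The c.z.AdaNormalGP Algorithm}\label{sec:alg}

For given parameters $\beta_m^t$, the algorithm uses the confidence bounds
\[
\UCB_m^t=\mu_m^{t-1}+\beta_m^ts_m^{t-1},\qquad \LCB_m^t=\mu_m^{t-1}-\beta_m^ts_m^{t-1}.
\]
It also uses the potential and the weights of \citet{luo15}, defined for $|S|\le C$ by
\[
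\Phi(S,C)=\exp\Big(\frac{[S]_+^2}{3C}\Big),\qquad
w(S,C)=\frac{\Phi(S+1,C+1)-\Phi(S-1,C+1)}{2}\ \ge0,
\]
with $\Phi(0,0)=1$. Each context--action pair carries two counters, with $S_{z,a}^0=C_{z,a}^0=0$. Round $t$ has three steps.

\begin{enumerate}
\item Observe $z^t$ and form the set of \emph{awake} actions
\[
\A^t=\{a\in\A:\LCB_m^t(a,z^t)\le0\text{ for all }m\in[M]\}.
\]
If it is empty, declare infeasibility.
\item Draw $a^t$ from the distribution $p^t$ on $\A^t$ that is proportional to $w(S_{z^t,a}^{t-1},C_{z^t,a}^{t-1})$. If all these weights vanish, $p^t$ may be any distribution on $\A^t$.
\item Observe the feedback and update the posteriors. Put $\hat r^t(a)=\min\{1,\UCB_0^t(a,a_{-i}^t,z^t)\}$ and
\[
u_{z,a}^t=\mathbf{1}\{z=z^t,\ a\in\A^t\}\,\big(\hat r^t(a)-\langle p^t,\hat r^t\rangle\big).
\]
Set $S_{z,a}^t=S_{z,a}^{t-1}+u_{z,a}^t$ and $C_{z,a}^t=C_{z,a}^{t-1}+|u_{z,a}^t|$.\footnote{The pseudocode of \citet{mk23} starts updating the counters at $t=2$. Our proof covers this variant with $u^1=0$, at the price of adding $1$ to the regret bound for the first round.}
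\end{enumerate}

\subsection{Finite number of contexts}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:feas}--\ref{ass:reg} hold and let $\delta\in(0,1)$. For $m=0,\dots,M$, suppose that $\beta_m^t$ is nondecreasing in $t$ and that
\begin{equation}\label{eq:beta}
\beta_m^t\ \ge\ \sqrt{B_m^2+\frac{2\sigma_m^2}{\lambda_m}\Big(\gamma_m^{t-1}+\log\frac{2(M+1)}{\delta}\Big)} .
\end{equation}
Then, with probability at least $1-\delta$, c.z.AdaNormalGP does not declare infeasibility, and
\begin{align*}
R^T&\le\sqrt{3|\Z|T\log\Lambda}+\sqrt{\tfrac T2\log\tfrac2\delta}+c_0\beta_0^T\sqrt{T\gamma_0^T},\\
\mathcal{V}_m^T&\le c_m\beta_m^T\sqrt{T\gamma_m^T}\qquad\text{for all }m\in[M],
\end{align*}
where $c_m=\sqrt{8/\log(1+1/\lambda_m)}$ and
\[
\Lambda=1+\frac1{|\Z|}\sum_{z,a}\log(1+C_{z,a}^T)\ \le\ 1+K\log\Big(1+\frac{T}{|\Z|}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Static games are the case of a single context.

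\begin{cor}
If in addition $|\Z|=1$, then on the same event
\[
R^T\le\sqrt{3T\log\big(1+K\log(1+T)\big)}+\sqrt{\tfrac T2\log\tfrac2\delta}+c_0\beta_0^T\sqrt{T\gamma_0^T}.
\]
\end{cor}

We now compare Theorem~\ref{thm:main} with Theorem~1 of \citet{mk23}. Their parameters
\begin{equation}\label{eq:mkbeta}
\beta_m^t=B_m+\sigma_m\sqrt{2\big(\gamma_m^{t-1}+1+\log(2(M+1)/\delta)\big)}
\end{equation}
come from Theorem~2 of \citet{cg17}, which is stated for $\lambda_m=1+2/T$. They satisfy \eqref{eq:beta} for this value, where $c_m<6$, and indeed for every $\lambda_m\ge1$. Their bounds have the same form as ours, with $\log K+\log B+\log(1+\log K)$ in place of $\log\Lambda$. Once its dependence on the context is made explicit, their quantity $B$ is
\[
B=\max_{z\in\Z}\Big\{1+\frac{3}{2K}\sum_a\big(1+\log(1+C_{z,a}^T)\big)\Big\}.
\]
Since $\Lambda\le KB$, their theorem follows, and the term $\log(1+\log K)$ is not needed.

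\begin{rem}\label{rem:lambda}
\citet{mk23} denote the regularization parameter by $\sigma^2$ and do not repeat the requirement $\lambda_m=1+2/T$. One could therefore read their statement with $\lambda_m=\sigma_m^2$. Theorem~\ref{thm:main} covers this reading as it stands when $\sigma_m\ge1$. When $\sigma_m<1$, it covers it once the factor $\sigma_m$ in \eqref{eq:mkbeta} is replaced by $1$. Without some such change the statement is false for small noise, as Appendix~\ref{app:counter} shows.
\end{rem}

\section{Conclusion and further discussion}

We derived the guarantees of c.z.AdaNormalGP from one scalar inequality and one orthogonalization, without changing the algorithm. Lemma~\ref{lem:pot} implies Lemma~5 of \citet{luo15}, whose error term is $3|u|/(2(C+1))$, so it also shortens other analyses that rely on AdaNormalHedge. Neither of our lemmas involves the number of contexts. They can thus be used alongside the covering argument of \citet{mk23} for infinite context spaces, which we have not revisited.

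\appendix
\section{Appendix}

\subsection{Supplementary Material for Section~\ref{sec:alg}}\label{app:main}

We use two textbook inequalities.
\begin{itemize}
\item \emph{Ville's inequality} \citep{ville39}. A nonnegative supermartingale that starts at $1$ stays below $1/\alpha$ at all times with probability at least $1-\alpha$.
\item \emph{The Hoeffding--Azuma inequality} \citep[Lemma~A.7]{cbl06}. If $D_1,\dots,D_T$ are martingale differences, each lying in a predictable interval of length $1$, then $\sum_tD_t\le\sqrt{(T/2)\log(1/\alpha)}$ with probability at least $1-\alpha$.
\end{itemize}

\begin{lemma}\label{lem:pot}
The function $\Phi$ is convex on $\{|S|\le C\}$. For $|S|\le C$ and $|u|\le1$,
\[
\Phi(S+u,C+|u|)\le\Phi(S,C)+u\,w(S,C)+\log\frac{1+C+|u|}{1+C}.
\]
\end{lemma}

\begin{proof}
Convexity holds because $\Phi(S,C)=\sup_{\eta\ge0}\exp(2\eta S-3\eta^2C)$.

Write $\Phi=\Phi(S,C)=e^\ell$ and $w=w(S,C)$. Let $A$ be the average of the two values $\Phi(S\pm1,C+1)$, so that these values are $A\pm w$. Put $\rho=[S]_+$ and $\theta=\frac1{3(C+1)}$. Then $[S\pm1]_+^2\le(\rho\pm1)^2$ and $\theta\rho^2=(1-3\theta)\ell$, so
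\begin{equation}\label{eq:key}
A\ \le\ e^{\theta+\theta\rho^2}\cosh(2\theta\rho)\ \le\ e^{\theta+(1+2\theta)(1-3\theta)\ell}\ \le\ e^{\theta+(1-\theta)\ell}\ \le\ \theta e+(1-\theta)\Phi .
\end{equation}
The last three steps use, in order, $\cosh x\le e^{x^2/2}$, $\ell\ge0$ and the convexity of the exponential. As $\Phi\ge1$, we obtain $A\le\Phi+(e-1)\theta$.

The point $(S+u,C+|u|)$ is the convex combination of $(S,C)$ and $(S+\operatorname{sgn}u,C+1)$ with weights $1-|u|$ and $|u|$. Hence
\[
\Phi(S+u,C+|u|)\le(1-|u|)\Phi+|u|A+uw\le\Phi+uw+\frac{e-1}{3}\cdot\frac{|u|}{1+C}.
\]
Finally, $\frac{e-1}{3}v\le v\log2\le\log(1+v)$ for $v\in[0,1]$.
\end{proof}

The second lemma concerns any one of $f_0,\dots,f_M$, and we omit the index $m$.

\begin{lemma}\label{lem:gp}
Let Assumptions~\ref{ass:feed} and~\ref{ass:reg} hold and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] On every run, $\sum_{t=1}^Ts^{t-1}(x^t)\le\sqrt{2T\gamma^T/\log(1+1/\lambda)}$.
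\item[(b)] With probability at least $1-\alpha$, for all $0\le t\le T$ and all $x$,
\[
|f(x)-\mu^t(x)|\le s^t(x)\sqrt{B^2+\frac{2\sigma^2}{\lambda}\Big(\gamma^t+\log\frac1\alpha\Big)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $\mathcal{H}_k$ by orthonormal vectors $\mathbf{e}_1,\dots,\mathbf{e}_T$ that are orthogonal to it, and set
\[
\psi_\tau=k(x^\tau,\cdot)+\sqrt\lambda\,\mathbf{e}_\tau,\qquad
F_t=f+\frac1{\sqrt\lambda}\sum_{\tau\le t}\epsilon^\tau\mathbf{e}_\tau .
\]
The Gram matrix of $\psi_1,\dots,\psi_t$ is $\mathbf{K}^t+\lambda\mathbf{I}$, and $\langle F_t,\psi_\tau\rangle=y^\tau$ for $\tau\le t$. The component of $k(x,\cdot)$ orthogonal to $\psi_1,\dots,\psi_t$ is therefore
\[
h_t(x)=k(x,\cdot)-\sum_{\tau\le t}\big[(\mathbf{K}^t+\lambda\mathbf{I})^{-1}\mathbf{k}^t(x)\big]_\tau\psi_\tau ,
\]
and \eqref{eq:post} says that
\[
\|h_t(x)\|=s^t(x),\qquad\langle F_n,h_t(x)\rangle=f(x)-\mu^t(x)\quad\text{for }n\ge t.
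\]
Since $\mathbf{e}_\tau$ is orthogonal to $\psi_1,\dots,\psi_{\tau-1}$, Gram--Schmidt turns the $\psi_\tau$ into the orthogonal vectors $q_\tau=h_{\tau-1}(x^\tau)+\sqrt\lambda\,\mathbf{e}_\tau$. Put $v_\tau=s^{\tau-1}(x^\tau)^2/\lambda$ and $d_\tau=\mu^{\tau-1}(x^\tau)-f(x^\tau)$. Then
\[
\|q_\tau\|^2=\lambda(1+v_\tau),\qquad\langle F_t,q_\tau\rangle=\epsilon^\tau-d_\tau\quad\text{for }\tau\le t.
\]

(a) Gram--Schmidt preserves the Gram determinant, so
\begin{equation}\label{eq:det}
\sum_{\tau\le t}\log(1+v_\tau)=\log\det(\mathbf{I}+\lambda^{-1}\mathbf{K}^t)\le2\gamma^t .
\end{equation}
As $s^{\tau-1}(x^\tau)^2\in[0,1]$, concavity gives $s^{\tau-1}(x^\tau)^2\log(1+1/\lambda)\le\log(1+v_\tau)$. Sum over $\tau\le T$ and apply the Cauchy--Schwarz inequality.

(b) The vectors $q_1,\dots,q_t,h_t(x)$ are pairwise orthogonal, and $\|F_t\|^2\le B^2+\lambda^{-1}\sum_{\tau\le t}(\epsilon^\tau)^2$. Bessel's inequality for $F_t$ gives
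\begin{equation}\label{eq:bessel}
\big(f(x)-\mu^t(x)\big)^2\le s^t(x)^2\Big(B^2+\frac1\lambda\sum_{\tau\le t}\Delta_\tau\Big),
\qquad
\Delta_\tau=(\epsilon^\tau)^2-\frac{(\epsilon^\tau-d_\tau)^2}{1+v_\tau}.
\end{equation}
If $\sigma=0$, then $\Delta_\tau\le0$ almost surely and we are done. Otherwise, integrating over an auxiliary variable $G\sim\mathcal{N}(d_\tau,\sigma^2v_\tau)$ gives
\[
L_\tau:=\E_G\exp\Big(\frac{2G\epsilon^\tau-G^2}{2\sigma^2}\Big)
=\E_G\exp\Big(\frac{(\epsilon^\tau)^2-(\epsilon^\tau-G)^2}{2\sigma^2}\Big)
=\frac{\exp\big(\Delta_\tau/(2\sigma^2)\big)}{\sqrt{1+v_\tau}} .
\]
Condition on the past and on the context and actions of round $\tau$, which fixes $d_\tau$ and $v_\tau$. For each value of $G$, the first integrand has conditional mean at most $1$ by Assumption~\ref{ass:feed}. Hence so does $L_\tau$, and $\prod_{\tau\le t}L_\tau$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality and \eqref{eq:det}, with probability at least $1-\alpha$,
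\[
\sum_{\tau\le t}\Delta_\tau\le2\sigma^2\big(\gamma^t+\log(1/\alpha)\big)\qquad\text{for all }t\le T.
\]
Substitute this into \eqref{eq:bessel}.
\end{proof}

\subsubsection{Finite number of contexts: Proof of Theorem~\ref{thm:main}}

\begin{proof}
So that all variables are defined, let a run that declares infeasibility continue with a fixed action. Let $\mathcal{E}$ be the event that $\LCB_m^t\le f_m\le\UCB_m^t$ everywhere, for all $m=0,\dots,M$ and $t\le T$. By \eqref{eq:beta} and Lemma~\ref{lem:gp}(b) with $\alpha=\delta/(2(M+1))$, it has probability at least $1-\delta/2$. Next, let
\[
D_t=\langle p^t,[\hat r^t]_+\rangle-[\hat r^t(a^t)]_+ .
\]
Given the past, $z^t$ and $a_{-i}^t$, the vector $[\hat r^t]_+\in[0,1]^K$ is fixed and $a^t$ has law $p^t$. By Hoeffding--Azuma, $\sum_tD_t\le\sqrt{(T/2)\log(2/\delta)}$ with probability at least $1-\delta/2$. We assume from now on that both events occur. The rest of the argument is deterministic.

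Let $\pi$ be any feasible policy; one exists by Assumption~\ref{ass:feas}. On $\mathcal{E}$ we have $\pi(z^t)\in\A^t$, so infeasibility is never declared. We also have $0\le r(a,a_{-i}^t,z^t)\le\hat r^t(a)\le1$, so $|u_{z,a}^t|\le1$. The confidence interval at $x_m^t$ has width $W_m^t=2\beta_m^ts_m^{t-1}(x_m^t)$, and Lemma~\ref{lem:gp}(a) gives
\begin{equation}\label{eq:width}
\sum_{t=1}^TW_m^t\le c_m\beta_m^T\sqrt{T\gamma_m^T}.
\end{equation}

\emph{Violations.} Since $a^t\in\A^t$, we have $g_m(x_m^t)\le\LCB_m^t(x_m^t)+W_m^t\le W_m^t$. The bound on $\mathcal{V}_m^T$ follows from \eqref{eq:width}.

\emph{Regret.} Since $\hat r^t(a^t)\le\UCB_0^t(x_0^t)\le r(x_0^t)+W_0^t$,
\begin{equation}\label{eq:split}
r(\pi(z^t),a_{-i}^t,z^t)-r(x_0^t)\le\hat r^t(\pi(z^t))-\hat r^t(a^t)+W_0^t=u_{z^t,\pi(z^t)}^t+D_t+W_0^t .
\end{equation}
We have already bounded the sums of $D_t$ and $W_0^t$. The remaining terms sum to $S:=\sum_zS_{z,\pi(z)}^T$. Put also $C:=\sum_zC_{z,\pi(z)}^T$, which is at most $T$ because each round updates only one context.

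In each round the weights of the awake actions are a multiple, possibly zero, of $p^t$. Hence
\[
\sum_{z,a}u_{z,a}^t\,w(S_{z,a}^{t-1},C_{z,a}^{t-1})=0 .
\]
When we sum Lemma~\ref{lem:pot} over all pairs and all rounds, the linear terms therefore vanish and the logarithms telescope:
\[
\sum_{z,a}\big(\Phi(S_{z,a}^T,C_{z,a}^T)-1\big)\le\sum_{z,a}\log(1+C_{z,a}^T)=|\Z|(\Lambda-1).
\]
Every term on the left is nonnegative. Keeping those with $a=\pi(z)$ and using the convexity of $\Phi$, we get
\[
\Phi\Big(\frac S{|\Z|},\frac C{|\Z|}\Big)\le\frac1{|\Z|}\sum_z\Phi\big(S_{z,\pi(z)}^T,C_{z,\pi(z)}^T\big)\le\Lambda .
\]
Thus $S\le\sqrt{3|\Z|C\log\Lambda}\le\sqrt{3|\Z|T\log\Lambda}$, and summing \eqref{eq:split} over $t$ proves the regret bound. The upper bound on $\Lambda$ follows from the concavity of the logarithm, since $\sum_zC_{z,a}^T\le T$ for each $a$.
\end{proof}

\subsection{Supplementary Material for Remark~\ref{rem:lambda}}\label{app:counter}

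This example is not needed for Theorem~\ref{thm:main}. It shows that the parameters \eqref{eq:mkbeta} cannot in general be combined with $\lambda_m=\sigma_m^2$.

Take one context, two actions, one constraint and $\delta=0.01$. Let both kernels be $\mathbf{1}\{a=a'\}$, with $B_0=B_1=1$. Let $r(1)=1$ and $r(2)=0$ whatever the opponents do, and let $g_1\equiv0$, so that both actions are feasible. Set $\sigma_0=\lambda_0=1$. Let the constraint noise be $\mathcal{N}(0,\sigma^2)$, with $\sigma_1=\sigma$ and $\lambda_1=\sigma^2$.

Fix $T$. Since $\gamma_1^T\le\frac T2\log(1+\sigma^{-2})$, the value $\beta_1^T$ in \eqref{eq:mkbeta} tends to $1$ as $\sigma\to0$. Choose $\sigma$ so small that $\beta_1^T\sqrt{1+\sigma^2}\le2$. The first action is uniform, so the event $\{a^1=1,\ \epsilon_1^1>2\sigma\}$ has probability $\frac12\mathbb{P}(\mathcal{N}(0,1)>2)>0.011>\delta$. On this event, for $2\le t\le T$ and as long as action $1$ has not been played again,
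\[
\LCB_1^t(1)=\frac{\epsilon_1^1}{1+\sigma^2}-\frac{\beta_1^t\sigma}{\sqrt{1+\sigma^2}}>0 .
\]
So action $1$ stays asleep through round $T$. The algorithm then either declares infeasibility or has regret $T-1$. On the other hand, $\gamma_0^T\le\log(1+T)$, so the claimed regret bound is $\mathcal{O}(\sqrt T\log T)$ independently of $\sigma$. It therefore fails for large $T$.

\end{document}
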